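# The Price of Robust Transfer: Sharp Constants for Low-Loss Classifiers with Unrestricted Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer Risk Minimization (TRM) scores a representation by fitting a head in one environment and evaluating it in another. Its main theoretical support is a spurious classifier with vanishing training loss and large transfer risk. We determine how large such a gap can be when the representation is free to change. We consider population cross-entropy, atomless inputs, unrestricted feature extractors and linear heads without intercept. For three or more classes, we also require class probabilities of at least order $\varepsilon\log^2(1/\varepsilon)$.

As $\varepsilon\to0$, any classifier with loss at most $\varepsilon$ in every training environment can be reproduced, outside an event of arbitrarily small probability, by a representation with average transfer risk at most $(\beta_1+o(1))\varepsilon$, where $\beta_1\approx1.455$. If its decisions may change, the constant is $\beta_0\approx1.418$. For every number of classes, neither constant can be improved uniformly in the number of environments, at any representation width. In particular, the spurious classifier that motivated TRM has a one-dimensional representation with exponentially small transfer risk. When class probabilities are bounded below, a constant-factor bound also holds for affine and nonlinear heads.

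## 1 Introduction

A classifier can fit every training environment and still rely on features that fail in a new one. A criterion for out-of-distribution generalization is useful when it rejects such a classifier despite its low training loss. Rosenfeld et al. (2021) showed that the penalized form of Invariant Risk Minimization, IRMv1, can fail this test with nonlinear features.

Xu and Jaakkola (2021) proposed transfer risk as a remedy. Their Theorem 1 considers a spurious classifier that IRMv1 accepts, and assigns its representation a transfer risk of at least about $\log 2$. The training loss of this classifier is exponentially small in the dimension, so the separation is exponentially large.

However, transfer risk is a function of the representation, and one classifier can be built on many representations. To exclude a classifier, TRM must penalize all of them. How much of the separation remains?

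In this paper, we answer this question in the low-loss limit, for unrestricted extractors and linear heads without intercept. We assume atomless inputs and, for three or more classes, that no class is extremely rare. The largest possible separation is a factor $\beta_1\approx1.455$. The largest possible ratio between the optimal values of TRM and Group DRO is $\beta_0\approx1.418$. The upper bounds use only $K-1$ features for $K$ classes. The lower bounds hold at every width and match as the number of environments grows.

In this regime, a global minimizer of TRM accepts at most about 42% more training loss than the Group DRO optimum. It will therefore not discard a shortcut whose removal costs more than that. Exact IRM obeys no such bound.

## 2 Background and related works

**Transfer criteria.** TRM is due to Xu and Jaakkola (2021). Jin et al. (2020) use a related regret between heads fitted on different environments. We know of no earlier sharp bound on the transfer risk that is needed to represent a given classifier.

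**Limits of invariance.** IRM (Arjovsky et al., 2019) requires one head to be optimal in all environments. Rosenfeld et al. (2021), Kamath et al. (2021) and Chen et al. (2022) establish failures in specific data models. Closest to our upper bound are results showing that a good fit makes invariance penalties ineffective. Lin et al. (2022) treat overfitted models, and Yoshida and Slavakis (2025) bound the IRMv1 penalty in terms of the training loss. Such gradient bounds do not control transfer risk, because an environment with a tiny gradient can have a distant optimal head.

**Distributionally robust optimization (DRO).** Group DRO minimizes the largest loss over the training environments (Hu et al., 2018; Sagawa et al., 2020). It is our benchmark.

**Tools.** We remove randomization with a theorem of Dvoretzky, Wald and Wolfowitz (1951). Our entropy identity is the stationarity condition of temperature scaling (cf. Guo et al., 2017). The construction also draws on randomized response (Warner, 1965), feature noise as regularization (Bishop, 1995) and exact penalties (Han and Mangasarian, 1979). The formula for our constants resembles that of Vovk (1998) for prediction with expert advice.

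## 3 The price of transfer

### 3.1 Criterion and constants

Let $P_1,\dots,P_E$, with $E\ge2$, be distributions on $\mathcal X\times\{1,\dots,K\}$. Call an environment *atomless* if its input marginal is atomless. The cross-entropy loss is $\ell_y(z)=\log\sum_a e^{z_a}-z_y$. For a score $f:\mathcal X\to\mathbb R^K$, let $c_f(x)$ be a measurable choice of a largest coordinate, and put
$$L_j(f)=\mathbb E_{P_j}\,\ell_y(f(x)),\qquad D(f)=\max_jL_j(f).$$

A *representation* is a map $\Phi:\mathcal X\to\mathbb R^k$, of any finite width $k$, that is integrable in each environment and has optimal heads
$$W_i\in\arg\min_{W\in\mathbb R^{K\times k}}L_i(W\Phi).$$
Its transfer risk is
$$T(\Phi)=\frac1E\sum_{i=1}^E\max_{j\ne i}L_j(W_i\Phi).$$
This is the criterion of Xu and Jaakkola divided by $E$. Our upper and lower bounds hold for every choice of optimal heads. Write $T^*=\inf_\Phi T(\Phi)$ and $D^*=\inf_fD(f)$.

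Let $H$ denote Shannon entropy and $h(r)=H(r,1-r)$. For $0<r\le1/2$, define
$$v_0(r)=-(1-r)\log r-r\log(1-r),\qquad v_1(r)=-\log r.$$
For $s\in\{0,1\}$, let $b_s(r)$ be the unique $b>0$ with
$$e^{-h(r)/b}+e^{-v_s(r)/b}=1,\tag{1}$$
and set $\beta_s=\sup_rb_s(r)$. Numerically, $\beta_0\approx1.418$ and $\beta_1\approx1.455$. The theorems concern the exact constants.

### 3.2 Comparison with Group DRO

**Theorem 1 (Upper bound).** *For each $K\ge2$ there are $C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Suppose the environments are atomless and $D(f)\le\varepsilon$. If $K\ge3$, suppose also that every class has probability at least $C\varepsilon\log^2(1/\varepsilon)$ in every environment. Put*
$$\eta=C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

*(a) For $s\in\{0,1\}$ there is a finite-valued representation $\Phi_s$ of width $K-1$ such that, for all $i,j$,*
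$$L_j(W_i\Phi_s)\le(\beta_s+\eta)\varepsilon,\qquad L_j(W_i\Phi_s)-L_j(W_j\Phi_s)\le\eta\varepsilon.$$

*(b) Fix $\delta>0$ and finitely many atomless test environments. Then $\Phi_1$ can be chosen so that every $W_i$, and every optimal head for the pooled training data, predicts $c_f(x)$ with probability at least $1-\delta$ in each training and test environment.*

Part (b) assumes nothing about the test performance of $f$. If $f$ is always wrong in a test environment, the new model is almost always wrong there.

**Theorem 2 (Lower bound).** *For every $K\ge2$, $E\ge3$ and sufficiently small $\varepsilon$, and each $s\in\{0,1\}$, there are $E$ distinct atomless environments with uniform labels and a score $f$ with $0<D^*\le D(f)\le\varepsilon$, such that*
$$T(\Phi)\ge\Big(1-\frac1E\Big)(1-2\varepsilon)\,\beta_s\,\varepsilon.$$
*For $s=0$, this holds for every representation. For $s=1$, it holds for every representation in which each $W_i$ predicts $c_f(x)$ with $P_i$-probability at least $1-\varepsilon^2$.*

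The proofs are in Appendices A.3 and A.4. Together, the theorems give
$$\lim_{\varepsilon\to0}\ \sup\ \frac{T^*}{D^*}=\beta_0\qquad\text{for every }K\ge2,$$
where the supremum is over finite atomless families with uniform labels and $0<D^*\le\varepsilon$.

The upper bound also constrains all near-minimizers of TRM. Let $\bar L(\Phi)=\inf_W\frac1E\sum_jL_j(W\Phi)$ be the pooled training loss, which Xu and Jaakkola add to their objective in practice.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\lambda\ge0$ and let $\Phi$ be within $\xi$ of minimizing $T+\lambda\bar L$ over all representations. Then $\bar L(\Phi)\le(\beta_0+\eta)\varepsilon+\xi$.*

If every score based only on the causal features has pooled loss above this bound, then every such near-minimizer uses other features.

### 3.3 Comparison with IRM

**Corollary 2 (Informal).** *In the Gaussian model of Xu and Jaakkola's Theorem 1, their spurious classifier is reproduced, outside an event of arbitrarily small training and test probability, by a one-dimensional representation whose transfer risk is exponentially small in the non-causal dimension.*

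Appendix A.5 gives the formal statement. The large transfer risk in their theorem is thus a property of the extractor they chose. Rejecting that extractor does not exclude the failure mode.

The exact IRM constraint, on the other hand, can reject a low-loss classifier under every representation. The following observation is in the spirit of the label-noise examples of Kamath et al. (2021).

**Proposition 1.** *For every $\varepsilon>0$ there are two atomless environments with uniform labels and $D^*\le\varepsilon$ such that, on any representation, a head that is optimal in both has loss $\log K$.*

## 4 Method

**The obstruction.** An optimal head cannot be improved by rescaling. This forces its expected loss to equal the expected entropy of its predictions. An underconfident classifier has higher entropy than loss, so it cannot be optimal as it stands.

Consider a rare region labeled 1 in the source and 2 in the target. If the source head gives class 2 probability $r$ there, the source pays at least $h(r)$ per unit mass and the target pays $-\log r$. A freely chosen score pays only $-\log(1-t)$ and $-\log t$, for some $t$. Equation (1) measures the ratio between these two trade-offs. Reversing the prediction with probability $r$ keeps the entropy fixed and lowers the target loss from $v_1(r)$ to $v_0(r)$. Lemma 3 shows that no other randomization does better.

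**The construction.** Suppose the extractor outputs $z/\gamma$ with small probability $\gamma$. As $\gamma\to0$, this adds $\rho_y(Wz)$ to the loss of a head $W$, where
$$\rho_y(z)=\max_a z_a-z_y.$$
The extractor can therefore regularize its own heads while rarely changing a decision. We use three devices.

1. Penalties that charge the excess of entropy over loss stop the heads from scaling up.
2. Occasional confident predictions stop them from scaling down, at cost $o(\varepsilon)$.
3. For $K\ge3$, penalties located at ties between classes force the heads to be multiples of the identity, again at cost $o(\varepsilon)$.

All environments then select almost the same head. A stick-breaking argument reduces the multiclass trade-off to the binary one, which is why the constants do not depend on $K$.

## 5 Other heads and rare classes

### 5.1 Affine and nonlinear heads

Theorem 1 uses linear heads and rare large feature values. Neither is needed for a constant-factor bound.

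**Theorem 3.** *Suppose the environments are atomless, every class has probability at least $\pi>0$ in every environment, and $D(f)\le\varepsilon\le\pi^2/100$. There is a one-hot representation of width $O(K\log\log(1/\varepsilon))$ such that, for any class of heads containing the linear maps, every transfer loss is at most*
$$\frac{100}{\pi}\log\Big(\frac{10}{\pi}\Big)\,\varepsilon.$$
*It can be chosen so that every per-environment optimal head predicts $c_f(x)$ with probability at least $1-\varepsilon$, in the training environments and in finitely many prescribed atomless test environments.*

### 5.2 Rare classes

The class-probability condition of Theorem 1 is necessary up to its logarithmic factor.

**Proposition 2.** *For $K\ge3$ and sufficiently small $\varepsilon$, there are two atomless environments with $D^*\le\varepsilon$ and all class probabilities at least $\varepsilon/(K\log K)$, for which $T^*\ge\frac13\log2$.*

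## 6 Conclusion

Under the assumptions of Theorem 1, making a low-loss classifier transferable costs at most a constant factor, and we have identified the optimal constants as the loss tends to zero. A larger separation must use something outside this setting, such as a restricted architecture or the bias of an optimizer. Our results concern population objectives and do not dispute the reported empirical gains of TRM. The sharp constants for fixed $E$, for fixed $\varepsilon$, and for affine or nonlinear heads remain open.

## A Proofs

Throughout, $\sigma$ is the softmax map, $\mathbb E_j$ is expectation under $P_j$, and $g(r)=h'(r)=\log\frac{1-r}r$.

### A.1 Two standard facts

**Lemma 1 (Dvoretzky, Wald and Wolfowitz).** *Let $\nu_1,\dots,\nu_N$ be finite atomless measures, and let $q_1,\dots,q_m$ be nonnegative measurable functions with sum one. There is a measurable partition $S_1,\dots,S_m$ with $\nu_n(S_l)=\int q_l\,d\nu_n$ for all $n,l$.*

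We use this as follows. Suppose a randomized extractor has finitely many outputs, whose law depends on a finite-valued *state* of $x$. Apply the lemma to the input measures obtained by fixing an environment, a label and a state. This gives a deterministic extractor with the same joint law of label, state and output in each of finitely many atomless environments.

**Lemma 2.** *If $W$ is optimal for $P_j$ and $Z=W\Phi(x)$, then $\mathbb E_j\ell_y(Z)=\mathbb E_jH(\sigma(Z))$.*

*Proof.* Direct differentiation gives
$$\frac{d}{dw}\ell_y(wz)\Big|_{w=1}=\langle\sigma(z),z\rangle-z_y=\ell_y(z)-H(\sigma(z)).\tag{2}$$
At every $w$, the derivative is bounded in absolute value by $\max z-\min z$. We may therefore differentiate under the expectation. The result vanishes by optimality. ∎

### A.2 The extremal problem

For a random variable $R\in(0,1)$, put
$$U(R)=\max\{\mathbb E[-\log(1-R)],\ \mathbb Eh(R)\},\qquad V(R)=\mathbb E[-\log R].$$

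**Lemma 3.** *We have $1<\beta_0\le\beta_1<e/(e-1)$. For each $s$, the supremum defining $\beta_s$ is attained at some $r\in(0,1/2)$, and there is $\tau>0$ with the following property.*

*(i) For $s=0$, every $R$ satisfies $U(R)+\tau V(R)\ge h(r)+\tau v_0(r)$.*

*(ii) For $s=1$, every $R$ satisfies $U(R)+\tau V(R)\ge\Pr(R\le1/2)\,\big(h(r)+\tau v_1(r)\big)$.*

*Proof.* The left side of (1) has positive derivative in $b$, so $b_s$ is smooth. Since $v_0\le v_1$, we have $b_0\le b_1$. Also $b_s(1/2)=1$. For fixed $b>1$ and small $r$, we have $r^{1/b}>h(r)/b$, so $\limsup_{r\to0}b_s(r)\le1$.

The left side of (1) is below $0.999$ at $(s,r,b)=(0,\,0.025,\,1.41)$ and at $(1,\,0.05,\,1.45)$. Hence $\beta_0>1.41$ and $\beta_1>1.45$, and both suprema are attained in the interior.

(i) Let $a=g(r)/(2\sinh g(r))$ and $\psi(u)=h(u)-a\log(u(1-u))$. Then
$$\psi'(u)=g(u)-2a\sinh g(u).$$
The function $x/\sinh x$ decreases for $x>0$. Thus $\psi$ decreases on $(0,r)$ and increases on $(r,1/2)$. By symmetry about $1/2$, its global minimum is $\psi(r)$. Since $h(r)+v_0(r)=-\log(r(1-r))$,
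$$(1+a)U(R)+aV(R)\ge\mathbb E\psi(R)\ge(1+a)h(r)+av_0(r).$$
Take $\tau=a/(1+a)$.

(ii) Write $\beta=\beta_1$, $t=r^{1/\beta}$ and $\tau=t/(1-t)$. Equation (1) gives $h(r)=-\beta\log(1-t)$. Differentiating (1) at the maximizer gives $rg(r)=\tau$. Therefore
$$1=(1-t)\frac{rg(r)}t<(1-t)\,\beta\,t^{\beta-1}\log\frac1t\le\frac{(1-t)\beta}{e(\beta-1)}.$$
This yields $\beta<e/(e-1)<1.582$. Together with $\beta>1.45$, it also yields $t<0.157$. Hence $\beta h(t)<1.582\cdot0.435<\log2$.

Let $\varphi(u)=h(u)-\tau\log u$, which is nonnegative on $(0,1)$. We have just shown that
$$\varphi(r)=\frac{\beta h(t)}{1-t}<\frac{\log2}{1-t}=\varphi(1/2).\tag{3}$$
The function $u\varphi'(u)=ug(u)-\tau$ is strictly concave on $(0,1/2]$, negative near both ends, and zero at $r$. So $\varphi$ decreases, then increases on a possibly degenerate interval with $r$ as an endpoint, and then decreases. By (3), $r$ is not the right endpoint. It follows, using (3) again, that $r$ minimizes $\varphi$ on $(0,1/2]$. Now take the expectation of $\varphi(R)$. ∎

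**Lemma 4.** *Let $p$ be a positive probability vector with largest entry $p_c$. For each $s\in\{0,1\}$ there is a finitely supported random probability vector $Q$ such that, for every $y$,*
$$\max\{\mathbb E[-\log Q_y],\ \mathbb EH(Q)\}\le-\beta_s\log p_y,\qquad -\log Q_y\le2\beta_sK\max_a(-\log p_a).$$
*For $s=1$, the vector $Q$ is deterministic and $Q_c$ is its unique largest entry.*

*Proof.* Relabel so that $c=K$. For $i<K$, put $t_i=p_i/(p_i+\dots+p_K)\le1/2$. Then
$$p_i=t_i\prod_{l<i}(1-t_l),\qquad p_K=\prod_{l<K}(1-t_l).\tag{4}$$
By continuity, choose $r_i\in(0,1/2]$ with $v_s(r_i)=-\beta_s\log t_i$. Since $\beta_s\ge b_s(r_i)$, equation (1) gives $h(r_i)\le-\beta_s\log(1-t_i)$.

For $s=1$, let $R_i=r_i$. For $s=0$, let $R_i=1-r_i$ with probability $r_i$ and $R_i=r_i$ otherwise, independently over $i$. In both cases,
$$\mathbb E[-\log R_i]=v_s(r_i),\qquad\mathbb E[-\log(1-R_i)]\le h(r_i)=h(R_i).$$

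Define $Q$ by (4) with $R_i$ in place of $t_i$. Summing logarithms gives $\mathbb E[-\log Q_y]\le-\beta_s\log p_y$. The chain rule for entropy gives
$$H(Q)\le\sum_{i<K}h(r_i)\le-\beta_s\log p_K\le-\beta_s\log p_y.$$
The pointwise bound follows from $\min\{R_i,1-R_i\}=r_i$ and $-\log r_i\le2v_s(r_i)\le-2\beta_s\log p_i$.

Finally, for $s=1$ we have $R_i=t_i^{\beta_1}<t_i$ for all $i$. Hence $Q_K/Q_i>p_K/p_i\ge1$. ∎

### A.3 Proof of Theorem 1

Put $M=\frac12\log(1/\varepsilon)$ and $c=c_f(x)$. Implied constants depend only on $K$, and $\varepsilon$ is sufficiently small. The pooled distribution satisfies the hypotheses, so we add it to the list of environments. If $y\ne c$, then $\ell_y(f)\ge\log2$. Thus
$$\mathrm{err}_j:=P_j(y\ne c)\le2\varepsilon.$$

Features take values in the $(K-1)$-dimensional space $\mathcal V=\mathbb R^K/\mathbb R\mathbf 1$, with norm $\|z\|=\max z-\min z$. Losses and decisions are well defined on $\mathcal V$, so heads can be treated as linear maps $\mathcal V\to\mathcal V$. Write $e_a$ for a coordinate vector and $\mathbf 1_S=\sum_{a\in S}e_a$.

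The function $\rho_y$ is convex, positively homogeneous and 1-Lipschitz. We also use
$$\rho_y\le\ell_y\le\rho_y+\log K,\qquad\ell_y(wz)\le w\,\ell_y(z)\quad(w\ge1),\tag{5}$$
$$\ell_y(z+z')-\ell_y(z)\ge-(1-\sigma(z)_y)\|z'\|\ge-\ell_y(z)\|z'\|.\tag{6}$$
The first inequality in (6) follows from convexity.

**Step 1: discretize the score.** Subtract the largest coordinate from $f(x)$, clip below at $\log\varepsilon^2$, and round down to a multiple of $\varepsilon^2$. Let $p$ be the softmax of the result. The state $(p,c)$ takes finitely many values, $p_c$ is a largest entry, and
$$-\log p_y\le\ell_y(f(x))+(K+1)\varepsilon^2,\qquad-\log p_y=O(M).$$
Take $Q$ from Lemma 4 and put $G=\log Q$, so that $\|G\|=O(M)$. For each state, define
$$d_a=\big(\mathbb EH(Q)-\mathbb E[-\log Q_a]\big)_+,$$
with expectations over $Q$ only. Since $d_a\le\mathbb EH(Q)\le-\beta_s\log p_y$ for every $y$, we have $\mathbb E_j\sum_ad_a=O(\varepsilon)$.

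**Step 2: a limiting objective.** Let $\theta=4\sqrt\varepsilon/((K-1)M)$, and define the finite convex function
$$
\begin{aligned}
F_j(W)={}&(1-\theta)\,\mathbb E_j\Big[\ell_y(WG)+\sum_ad_a\,\rho_y(-We_a)\Big]+\theta\,\mathbb E_j\,\ell_y(MWe_c)\\
&+\frac\varepsilon M\,\mathbb E_j\,\rho_y(-We_c)+\frac1M\,\mathbb E_j\sum_{S\ni c}\rho_y(W\mathbf 1_S).
\end{aligned}
$$
Here $\mathbb E_j$ includes the randomness of $G$, and $S$ ranges over sets of classes.

First consider $W=wI$ with $w>0$. We have $\rho_y(-we_a)=w\mathbf 1\{y=a\}$ and $\rho_y(w\mathbf 1_S)=w\mathbf 1\{y\notin S\}$. Write $F_j(wI)=A_j(w)+B_j(w)$, where
$$A_j(w)=\theta(1-\mathrm{err}_j)\log\big(1+(K-1)e^{-wM}\big)$$
is the part of the second term on $\{y=c\}$. Since $e^{-M}=\sqrt\varepsilon$,
$$A_j(1)\le\frac{4\varepsilon}M,\qquad A_j'(1)\le-3\varepsilon,\qquad A_j'(w)\ge-4\varepsilon e^{-(w-1)M}.$$

Condition on $(x,y)$ and consider the bracket in the first term at $w=1$. Its mean is $\max\{\mathbb E[-\log Q_y],\mathbb EH(Q)\}\le-\beta_s\log p_y$. By (2) and the definition of $d_y$, its mean derivative is nonnegative.

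The other parts of $B_j$ are nondecreasing in $w$, and their values at $w=1$ sum to $O(\varepsilon/M)$. The third term has slope at least $\varepsilon/(2M)$. Also, (5) gives $B_j'(1)\le B_j(1)$. Hence
$$\frac{\varepsilon}{2M}\le B_j'(1)\le B_j(1)\le\beta_s\varepsilon+O(\varepsilon/M)\le2\varepsilon.$$

Put $\kappa=\log(16M)/M$. Since $B_j$ is convex, the derivative of $F_j(wI)$ is negative at $w=1$ and positive at $w=1+\kappa$. For $1\le w\le1+\kappa$, we also have
$$B_j(1)\le F_j(wI)\le(1+\kappa)F_j(I)\le B_j(1)+O(\kappa\varepsilon).\tag{7}$$

**Step 3: exclude all other heads.** For $K=2$, every head is a multiple of $I$. Let $K\ge3$, and let $\pi$ be the smallest class probability. Define the seminorm
$$N(W)=\max_S\ \max_{a,a'\in S}\big|(W\mathbf 1_S)_a-(W\mathbf 1_S)_{a'}\big|.$$
Clearly $N(I)=0$. Conversely, suppose $N(W)=0$. Comparing the sets $\{a,a'\}$ and $\{a,a',a''\}$ shows that $We_{a''}$ is constant outside coordinate $a''$. Hence $We_a=w_ae_a$ in $\mathcal V$ for every $a$. The two-element sets then force all $w_a$ to be equal. So $N$ is a norm on the maps of trace zero.

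Fix $w\in[1,1+\kappa]$ and a map $\Delta\ne0$ of trace zero. The part of the fourth term of $F_j$ on $\{y=c\}$ vanishes at $wI$. At $wI+\Delta$ it is at least $(\pi-2\varepsilon)N(\Delta)/M$, because $P_j(y=c=a)\ge\pi-2\varepsilon$ for every $a$.

By (6) and (7), the cross-entropy terms decrease by at most $O(M\varepsilon)\|\Delta\|$. The remaining $\rho$ terms have total expected weight $O(\varepsilon)$, so they decrease by at most $O(\varepsilon)\|\Delta\|$. By equivalence of norms,
$$F_j(wI+\Delta)-F_j(wI)\ge\Big(\frac{\pi-2\varepsilon}M-O(M\varepsilon)\Big)N(\Delta)>0,$$
provided the constant $C$ in the theorem is large enough.

Thus, for every $K$, the minimum of $F_j$ over the slab $\{wI+\Delta:1\le w\le1+\kappa,\ \operatorname{tr}\Delta=0\}$ is attained, and only at points $wI$ with $1<w<1+\kappa$. These points are interior to the slab, so they are global minimizers by convexity. A global minimizer outside the slab would give one on its boundary, which is impossible. Hence all minimizers lie in
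$$J=\{wI:1\le w\le1+\kappa\}.$$

**Step 4: realize the objective.** By homogeneity, the $\rho$ terms of $F_j$ can be written as $\mathbb E_j\sum_{l=1}^m\rho_y(Wz_l)$. Here $m=K+1+2^{K-1}$, and the vectors $z_l$ depend only on the state. For $0<\gamma<1$, define a randomized extractor that outputs

- $G$ with probability $(1-\gamma)(1-\theta)$;
- $Me_c$ with probability $(1-\gamma)\theta$;
- $m(1-\gamma)z_l/\gamma$ with probability $\gamma/m$, for each $l$.

By (5), its risk satisfies, for every $W$,
$$(1-\gamma)F_j(W)\le L_j(W\Phi)\le(1-\gamma)F_j(W)+\gamma\log K.\tag{8}$$
A finite convex function with a nonempty bounded set of minimizers is coercive. So (8) shows that optimal heads exist. It also shows that they all lie in any prescribed neighborhood of $J$ once $\gamma$ is small enough.

Choose the neighborhood so that each $F_j$ stays within $\varepsilon/M$ of its range on $J$, and require $\gamma\log K\le\varepsilon/M$. Then (7) and (8) give both inequalities in (a).

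For $s=1$ and $W\in J$, both $WG$ and $We_c$ have their unique largest coordinate at $c$. There are finitely many states, so this remains true in a neighborhood of $J$. A decision can therefore differ from $c$ only on the third type of output. Taking $\gamma\le\delta$ gives (b). Lemma 1 now makes the extractor deterministic. ∎

### A.4 Proof of Theorem 2

Take $r$ and $\tau$ from Lemma 3, and put $t=e^{-v_s(r)/\beta_s}$. By (1),
$$h(r)=-\beta_s\log(1-t),\qquad v_s(r)=-\beta_s\log t.$$
Since $h(r)<v_s(r)$, we have $t<1/2$. Define
$$\varepsilon'=\varepsilon(1-\varepsilon),\qquad\alpha=\frac{\varepsilon'}{-\log(1-t)},\qquad\alpha'=\frac{\varepsilon'}{-\log t}.$$
For small $\varepsilon$, we have $\alpha'<\alpha<1/K$ and $\alpha\ge\varepsilon$.

**The environments.** Let $A$ and $B_{j,y}$, for $j\le E$ and $y\le K$, be disjoint unit intervals. Each environment $j<E$ puts mass $\alpha$ uniformly on $A$ with label 1. Environment $E$ puts mass $\alpha'$ uniformly on $A$ with label 2. Environment $j$ spreads its remaining mass uniformly within the intervals $B_{j,y}$, with label $y$, so that each label has probability $1/K$.

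Let $\sigma(f)$ approach $(1-t,t,0,\dots,0)$ on $A$ and $e_y$ on $B_{j,y}$. Then every $L_j(f)$ approaches $\varepsilon'<\varepsilon$. So some finite score has $D(f)\le\varepsilon$ and $c_f=1$ on $A$. The conflicting labels on $A$ give $D^*>0$.

**One source.** Fix a representation and $i<E$. Let $R=\sigma(W_i\Phi(x))_2$, with $x$ uniform on $A$. The predicted probability of class 1 is at most $1-R$, and the predicted entropy is at least $h(R)$. Lemma 2 therefore gives
$$L_i(W_i\Phi)\ge\alpha\,U(R).$$
Directly from the definition, $L_E(W_i\Phi)\ge\alpha'V(R)$.

For $s=1$, the agreement hypothesis gives $\Pr(R>1/2)\le\varepsilon^2/\alpha\le\varepsilon$. In both cases, Lemma 3 yields
$$\frac{L_i(W_i\Phi)}\alpha+\frac{\tau L_E(W_i\Phi)}{\alpha'}\ge(1-\varepsilon)\big(h(r)+\tau v_s(r)\big)=(1-\varepsilon)\beta_s\varepsilon'\Big(\frac1\alpha+\frac\tau{\alpha'}\Big).$$
So there is $\omega\in(0,1)$, independent of $i$, with
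$$\omega L_i(W_i\Phi)+(1-\omega)L_E(W_i\Phi)\ge(1-2\varepsilon)\beta_s\varepsilon.\tag{9}$$

**All sources.** Let $i^+$ be the cyclic successor of $i$ in $\{1,\dots,E-1\}$. Since $E\ge3$, we have $i^+\ne i$. By optimality of $W_{i^+}$,
$$\max_{j\ne i}L_j(W_i\Phi)\ge\omega L_{i^+}(W_{i^+}\Phi)+(1-\omega)L_E(W_i\Phi).$$
Sum over $i<E$, apply (9), and divide by $E$. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* For any representation, $L_j(W_j\Phi)\le L_j(W_i\Phi)$. Hence
$$\bar L(\Phi)\le\frac1{E^2}\sum_{i,j}L_j(W_i\Phi)\le\frac1{E(E-1)}\sum_{i\ne j}L_j(W_i\Phi)\le T(\Phi).$$
Comparing a near-minimizer with $\Phi_0$ gives
$$(1+\lambda)\bar L(\Phi)\le T(\Phi)+\lambda\bar L(\Phi)\le(1+\lambda)T(\Phi_0)+\xi.$$
Now apply Theorem 1(a). ∎

For Corollary 2, let $y$ be uniform on $\{\pm1\}$. In environment $j$, draw independently given $y$
$$z_c\sim\mathcal N(y\mu_c,\sigma_c^2I),\qquad z_e\sim\mathcal N(y\mu_j,I_{d_e}).$$
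The input is an injective function of $(z_c,z_e)$ with measurable inverse. Fix an environment $i$. Let $\mathcal B$ be the union of the balls of radius $\sqrt{2d_e}$ about the points $\pm\mu_j$, $j\ne i$. The classifier in the proof of Xu and Jaakkola's Theorem 1 has logit
$$f(x)=\frac{2\langle\mu_c,z_c\rangle}{\sigma_c^2}+2\langle\mu_i,z_e\rangle\,\mathbf 1\{z_e\notin\mathcal B\}.$$

**Corollary 2 (Formal statement).** *Fix $\sigma_c$. Suppose that $\|\mu_c\|_2\ge\sqrt{d_e}$, that $\|\mu_j\|_2\le8\sqrt{d_e}$ in all training environments, and that $d_e$ is sufficiently large. For any $\delta>0$ and any test environment from this model, there is a one-dimensional representation with $T(\Phi)\le e^{-\Omega(d_e)}$. Its per-environment and pooled optimal heads agree with $\operatorname{sign}f$ with probability at least $1-\delta$ in the training and test environments.*

*Proof.* Let $\ell(u)=\log(1+e^{-u})\le e^{-u/2}$. Put $X_c=2y\langle\mu_c,z_c\rangle/\sigma_c^2$ and $X_e=2y\langle\mu_i,z_e\rangle$. These variables are independent, and
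$$\mathbb Ee^{-X_c/2}=e^{-\|\mu_c\|_2^2/(2\sigma_c^2)}\le e^{-d_e/(2\sigma_c^2)}.$$
In environment $i$, we have $\mathbb Ee^{-X_e/2}\le1$. Since $\ell(yf)\le\ell(X_c)+\ell(X_c+X_e)$, the loss there is at most $2e^{-d_e/(2\sigma_c^2)}$.

In environment $j\ne i$, use $\ell(yf)\le\ell(X_c)+|X_e|\mathbf 1\{z_e\notin\mathcal B\}$. Here $\mathbb EX_e^2=O(d_e^2)$ and
$$P_j(z_e\notin\mathcal B)\le\Pr(\chi^2_{d_e}\ge2d_e)\le(2/e)^{d_e/2}.$$
Cauchy–Schwarz gives $D(f)\le e^{-\Omega(d_e)}$. Apply Theorem 1 with $K=2$. ∎

### A.6 Proof of Theorem 3

Put $A=2\log(10/\pi)$. Since $\pi\le1/K\le1/2$, we have
$$4\le A\le\log(1/\varepsilon),\qquad10Ae^{-A}<\pi,\qquad\log(4K/\pi)\le A.$$
Define the *levels* to be the numbers $2^{-n}\log(1/\varepsilon)$, for integers $n\ge0$, that are at least $A$. Sums over levels satisfy $\sum_u1/u\le1$ and $\varepsilon\sum_ue^u\le2$.

Let $p=\sigma(f(x))$ and $c=c_f(x)$. Let $u(x)$ be the smallest level that is at least $-\log(1-p_c)$, or the largest level if there is none. For every $y$,
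$$e^{-u(x)}\le1-p_c+\varepsilon\le\ell_y(f)+\varepsilon.$$
If $y\ne c$, then $\ell_y(f)\ge\max\{-\log(1-p_c),\log2\}$. In that case,
$$u(x)\le2\max\{-\log(1-p_c),A\}\le3A\,\ell_y(f).$$

Define a random cell $(\hat c,\hat u)$ as follows.

- For each level $u$, output $(c,u)$ with probability $\varepsilon e^u/u$.
- For each level $u$, output a uniform class and level $u$ with probability $\varepsilon/u^2$.
- Otherwise, output $(c,u(x))$.

The first two cases have total probability at most $2/A+\varepsilon<1$. Let $\Phi$ be the one-hot encoding of the cell. Using $P_j(y\ne c)\le2\varepsilon$, we obtain in every training environment
$$\mathbb E_je^{-\hat u}\le4\varepsilon,\qquad\mathbb E_j[\hat u\,\mathbf 1\{y\ne\hat c\}]\le(3A+4+1)\varepsilon\le5A\varepsilon.\tag{10}$$

Fix a source environment and a cell $(a,u)$. By (10), its total mass is at most $4\varepsilon e^u$, and its mass on labels other than $a$ is at most $5A\varepsilon/u$. By construction, label $a$ has mass at least $\pi\varepsilon e^u/(2u)$, and every label has mass at least $\pi\varepsilon/(Ku^2)$.

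A linear head can realize the conditional label distribution $q$ in every cell, so every optimal head outputs $q$. The odds against $a$ are at most $(10A/\pi)e^{-u}<1$. Therefore
$$-\log q_a\le\frac{10A}\pi e^{-u},\qquad-\log q_y\le\log\frac{4Ku^2e^u}\pi\le3u\quad(y\ne a).$$
Applying (10) in the target bounds the transfer loss by
$$\Big(\frac{40A}\pi+15A\Big)\varepsilon\le\frac{50A}\pi\,\varepsilon.$$
Every optimal head predicts $\hat c$, which differs from $c$ with probability at most $\sum_u\varepsilon/u^2\le\varepsilon$. Finally, apply Lemma 1 with state $(c,u(x))$. ∎

### A.7 Proofs of the propositions

Let $A,B_1,\dots,B_K$ be disjoint unit intervals.

*Proof of Proposition 1.* Draw $x$ uniformly from $\bigcup_aB_a$. In environment $j$, the label is the index of the interval with probability $1-\nu_j$, and is uniform otherwise. Take distinct $\nu_1,\nu_2>0$ small enough that $D^*\le\varepsilon$.

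Suppose one head is optimal in both environments, with logits $Z$. The quantity $\mathbb E[\ell_y(Z)-H(\sigma(Z))]$ is affine in the noise rate. By Lemma 2 it vanishes at $\nu_1$ and $\nu_2$, so it also vanishes at noise rate 1. But
$$\frac1K\sum_y\ell_y(Z)\ge\log K\ge H(\sigma(Z)),$$
with equality only if $\sigma(Z)$ is uniform. Thus $\sigma(Z)$ is uniform almost surely, and the loss is $\log K$. ∎

*Proof of Proposition 2.* Put $\pi=\varepsilon/(K\log K)$. In environment 2, the label $y$ is uniform and $x$ is uniform on $B_y$. In environment 1, with probability $1-(K-1)\pi$, the label is 1 and $x$ is uniform on $B_1$. Otherwise, the label is uniform on $\{2,\dots,K\}$ and, independently,
$$x\sim(1-\xi)\,\mathrm{Unif}(A)+\xi\,\mathrm{Unif}(B_2\cup\dots\cup B_K).$$
Take $f=0$ on $A$ and $f=Me_a$ on $B_a$. Since $(K-1)\pi\log K<\varepsilon$, choosing $M$ large and then $\xi>0$ small gives $D(f)\le\varepsilon$.

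Fix any representation. Cross-entropy is strictly convex modulo constant logits, so all optimal heads for $P_1$ give the same probabilities $P_1$-almost everywhere. The law $P_1$ is invariant under permutations of the labels $2,\dots,K$. These labels therefore receive equal probabilities, each at most $1/(K-1)$.

The input marginal of $P_2$ is absolutely continuous with respect to that of $P_1$. Hence
$$T(\Phi)\ge\tfrac12L_2(W_1\Phi)\ge\tfrac12\Big(1-\frac1K\Big)\log(K-1)\ge\tfrac13\log2.\qquad∎$$
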